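# Lower Bounds for Exact TD(λ) Updating with Binary Features

Claude

*Autonomous unpublished manuscript*

**Keywords:** temporal-difference learning, eligibility traces, tile coding, arithmetic complexity, lower bounds

## Summary

Katayama and Kobayashi showed that tabular TD(λ) can be updated exactly in logarithmic time, and left the extension to "adequate bases" as future work. We show how far that extension can go for binary features. Our lower bounds need no conjecture. They hold for all exact online algorithms that use the four arithmetic operations and comparisons of real numbers, even if the trajectory is known in advance.

Let $K$ be the largest number of distinct activation patterns per state on any set of states. Lazy updating on a suitable tree takes time $K$, up to polylogarithmic factors. For every basis and every $\lambda>0$, we prove that this is optimal up to such factors when two step sizes are allowed and a per-step input interpolates between replacing and accumulating traces. For either standard trace with $\lambda<1$, again with two step sizes, we prove a lower bound of $K^{1/(d-1)}$ up to a logarithmic factor, where $d\ge2$ bounds the VC dimension. Thus, for bounded $d$, polylogarithmic updating for all step sizes is possible exactly when the tree achieves it.

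With a single step size and $0<\lambda<1$, the two standard traces separate. There are bases on which accumulating traces take constant time, while replacing traces need amortized time linear in the number of states. For planar tile coding with all $k$ integer offsets, accumulating traces take polylogarithmic time, while replacing traces need worst-case time $\Omega(\sqrt k)$.

## 1. Introduction

### 1·1 Background

TD(λ) [Sutton 88] changes the value of every eligible state at every step. [Katayama 99] avoided this cost by placing the states at the leaves of a tree and postponing updates at its inner nodes. One step then takes logarithmic time and is exact, for accumulating traces and for the replacing traces of [Singh 96] alike. That paper closes by calling for the same algorithm with generalization, over suitable bases, but it does not say which bases are suitable.

With generalization, one state activates many features. The tree is still useful, because it handles a whole interval of features in logarithmic time. This raises two questions.

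- Can another algorithm be fast on a basis where every tree is slow?
- Do the two traces remain equally cheap?

For bases of bounded VC dimension and unrestricted step sizes, the answer to the first question is no, up to a polynomial. The answer to the second is also no. Replacing traces can bring back the linear cost that [Katayama 99] removed, even on a basis where accumulating traces take constant time.

### 1·2 Outline

**Chapter 2** defines the problem and reviews earlier work. **Chapter 3** gives upper and lower bounds for an arbitrary basis. **Chapter 4** separates the two standard traces. **Chapter 5** discusses the limits of the results. The proofs are in **Chapters A** and **B**.

## 2. The Complexities of TD(λ) with Binary Features

### 2·1 The definition of the problem

**[1] Bases and traces**

A *basis* consists of a finite set $Y$ of states, a set $F$ of $n\ge2$ features, and a nonempty set $\varphi(y)\subseteq F$ of active features for each state $y$. Put $N=|Y|+n$. Feature $f$ has step size $\alpha_f>0$, and we write $\mu(A)=\sum_{f\in A}\alpha_f$.

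Let $\lambda,\gamma\in[0,1]$ and $w_0=D_0=0$. On a trajectory $y_1,y_2,\dots$, TD(λ) is defined by

$$V_t(y)=\sum_{f\in\varphi(y)}w_t(f),\qquad w_t(f)=w_{t-1}(f)+\alpha_fD_t(f)\,\delta_t, \tag{1}$$

$$\delta_t=r_t+\gamma V_{t-1}(y_{t+1})-V_{t-1}(y_t), \tag{2}$$

$$D_t(f)=\begin{cases}\lambda\beta_tD_{t-1}(f)+1,& f\in\varphi(y_t),\\ \lambda D_{t-1}(f),&\text{otherwise.}\end{cases} \tag{3}$$

As in [Katayama 99], λ denotes the whole decay factor. The choice $\beta_t=1$ gives *accumulating traces*, and $\beta_t=0$ gives *replacing traces*. When $\beta_t\in[0,1]$ is an input supplied at step $t$, we speak of *interpolating traces*. The tabular dutch trace [van Seijen 16] has this form, with $\beta_t$ equal to one minus the current step size.

**[2] The model of computation**

In step $t$ an algorithm first reports $V_{t-1}(y_t)$ and $V_{t-1}(y_{t+1})$. It then reads $r_t$, and also $\beta_t$ if that is an input. The reports must be exact for all real rewards.

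The algorithm is deterministic and handles real numbers by $+,-,\times,\div$ and comparisons. A step costs one, plus one for each such operation.

For the lower bounds, everything else is free. The algorithm may know the whole trajectory, use unlimited memory, and use arbitrary real constants that depend on the basis, the parameters and the trajectory. Our upper bounds do not look ahead in the trajectory.

A problem *needs amortized time* $\Omega(\tau)$ if there is a periodic trajectory on which every algorithm spends $\Omega(\tau T)$ in the first $T$ steps, for all large $T$ and suitable inputs. All hidden constants are absolute unless stated otherwise.

**[3] Measures of a basis**

The *pattern* of a feature $f$ on $U\subseteq Y$ is $\{u\in U: f\in\varphi(u)\}$. Let $a(U)$ be the number of distinct nonempty patterns on $U$. Let $\rho(U)$ be the dimension of the real span of the indicator vectors of the sets $\varphi(u)\cap\varphi(v)$, for $u,v\in U$. Define

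$$K=\max_{U\ne\emptyset}\frac{a(U)}{|U|},\qquad R=\max_{U\ne\emptyset}\frac{\rho(U)}{|U|}. \tag{4}$$

Both are at least 1, and both equal 1 for the tabular basis. The *VC dimension* of the basis is the largest size of a set $U$ all of whose subsets occur as patterns on $U$.

### 2·2 Conventional approaches

**[1] Lazy updating**

[Katayama 00] carried lazy updating over to Haar basis functions. For general set systems, [Welzl 88] and [Chazelle 89] showed how to order the points so that every set consists of few intervals, and related such orders to the cost of partition trees. [Anand 25] applies these orders to matrix–vector multiplication. Our Theorem 1 is a direct combination of such orders with lazy updating.

**[2] Global sums**

[Wiering 98] postpones tabular updates by keeping one global discounted sum. The same idea works for accumulating traces on any basis. Let $\lambda>0$ and $P_t=\sum_{j\le t}\lambda^j\delta_j$. Since $D_j=\sum_{i\le j}\lambda^{j-i}\mathbf 1_{\varphi(y_i)}$,

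$$V_t(y)=P_t\sum_{i\le t}\mu\big(\varphi(y)\cap\varphi(y_i)\big)\lambda^{-i}-\sum_{i\le t}\mu\big(\varphi(y)\cap\varphi(y_i)\big)\lambda^{-i}P_{i-1}. \tag{5}$$

Each sum is the value function of a TD(0) run with prescribed TD errors. In exact arithmetic, accumulating traces therefore cost at most a constant times as much as TD(0).

**[3] Lower bounds**

[Frandsen 01] proved algebraic lower bounds for particular dynamic problems, including matrix–vector multiplication. The argument compares the number of independent parameters that a short run of operations reveals with the work done during that run. We use the same principle.

[Lau 21] proved polynomial lower bounds for assigning values to rectangles and summing over rectangles, assuming the online matrix–vector conjecture. Theorem 5 uses a similar arrangement of rows and columns. It is unconditional in our model, and it uses only the operations that TD(λ) itself performs.

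For general set systems, counting patterns is a familiar argument against partition trees and other structures that treat values as black-box semigroup elements. [Larsen 14] allows subtraction, but treats point updates and requires bounded coefficients. We know of no earlier lower bound for range updates that covers every set system and unrestricted arithmetic, and of no earlier separation of the two traces in updating time.

## 3. Novel Result: the updating time of an arbitrary basis

### 3·1 Data structure

Place the features at the leaves of a balanced tree. Each node holds the sum of the vectors $(w(f),\alpha_fD(f),\alpha_f)$ below it, together with a postponed linear map.

**[Theorem 1]** Suppose the features are ordered so that each $\varphi(y)$ is given as a union of at most $c$ intervals. Then (1)–(3) can be computed in worst-case time $O(c\log n)$ per step with $O(n)$ real registers, for all step sizes and all three kinds of traces. Every basis has an order with $c=O(K\log^2N)$.

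For example, take the diagonal tile coding of [Albus 75] in $h$ dimensions. Tiling $j\in\{0,\dots,k-1\}$ assigns the state $y$ to the tile with index $(\lfloor(y_i+j)/k\rfloor)_{i\le h}$. As $j$ increases, this index changes at most $h$ times. Ordering the features by index and then by $j$ gives $c\le h+1$, however many tilings there are.

### 3·2 Lower bounds

Fix any $\alpha>0$.

**[Theorem 2]** For every basis and every $\lambda\in(0,1]$, there are step sizes $\alpha_f\in\{\alpha,2\alpha\}$ for which interpolating traces need amortized time $\Omega(K/\log n)$.

So for this rule the tree is optimal on each individual basis, within a factor $O(\log^4N)$, for the worst choice of step sizes.

**[Theorem 3]** Let a basis have VC dimension at most $d$, where $d\ge2$. Let $\lambda\in[0,1)$, and let $\beta_t$ be any constant in $[0,1]$. There are step sizes $\alpha_f\in\{\alpha,2\alpha\}$ for which TD(λ) needs amortized time $\Omega(R/\log n)$, and hence

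$$\Omega\big(K^{1/(d-1)}/\log n\big).$$

A feature with step size $2\alpha$ acts as two identical features with step size $\alpha$. Both theorems therefore also hold with a single step size, once suitable features are listed twice.

The idea is that a few passes through a set $U$ make the algorithm reveal many independent facts about the step sizes, while a short computation can encode only a few. With interpolating traces, each pattern reveals one fact. With constant $\beta_t$, we use only the pairwise intersections of active sets. Lemma 4 shows that many patterns force many independent pairwise intersections on some subset of the states.

### 3·3 The bases that admit polylogarithmic updating

**[Corollary]** Fix $\lambda\in[0,1)$ and either standard trace. For a family of bases of bounded VC dimension, the following are equivalent.

1. For all step sizes, some algorithm takes amortized time $(\log N)^{O(1)}$.
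2. $K=(\log N)^{O(1)}$.
3. The features can be ordered so that each state activates $(\log N)^{O(1)}$ intervals.

When they hold, the tree achieves polylogarithmic time in the worst case.

For accumulating traces, the dependence on $d$ cannot be improved. With $s$ states, (5) and a table of the numbers $\mu(\varphi(u)\cap\varphi(v))$ give time $O(s)$ on any basis.

- Take one feature for each $d$-element set of states. The VC dimension is at most $d$ and $K\ge\binom sd/s$. So the exponent $1/(d-1)$ is optimal for each fixed $d$.
- Take one feature for each nonempty set of states. The time is $O(\log n)$, although $K\ge n/s$. So the Corollary needs its bound on the VC dimension.

## 4. Application to the Two Standard Traces

In this chapter $0<\lambda<1$, and the theorems concern a single step size $\alpha$.

### 4·1 Latin squares

A Latin square of order $m$ defines a basis. The features are its $m^2$ cells. The $3m$ states are its rows, columns and symbols, and each state activates its own $m$ cells.

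**[Theorem 4]** On every such basis, accumulating traces can be updated in time $O(1)$ and replacing traces in time $O(m)$. For each λ, and for all but a fraction $o(1)$ of the Latin squares as $m\to\infty$, replacing traces need amortized time $\Omega(m)=\Omega(|Y|)$. The hard trajectory is a deterministic cycle through the states.

Accumulating traces depend only on the sizes of pairwise intersections, which are the same for all Latin squares. A replacing trace also remembers which state last activated the cell. It therefore exposes triple intersections, and these determine the square.

### 4·2 Tile coding

Let $Y=\{1,\dots,M\}^2$ with $M\ge m\ge2$. Use square tiles of side $m$ with all $k=m^2$ integer offsets. Naming each tile by its lower left corner gives

$$\varphi(y)=\{p\in\mathbb Z^2:\ y_1-m<p_1\le y_1,\ \ y_2-m<p_2\le y_2\}. \tag{6}$$

**[Theorem 5]** On this basis, accumulating traces can be updated in worst-case time $O(\log^2M)$, and replacing traces in worst-case time $O(\sqrt k+\log M)$. For replacing traces, there is a trajectory on which every algorithm, for some rewards, spends $\Omega(\sqrt k)$ in some step.

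The speed of accumulating traces here depends on the common step size. The states $(j,m)$ and $(m,i)$ for $i,j\le m$ show that $R\ge m/2$. By Theorem 3, with two step sizes even TD(0) can need amortized time $\Omega(\sqrt k/\log n)$.

## 5. Discussion and Conclusion

### 5·1 Discussion

The lower bounds concern exact arithmetic. They do not cover approximate updating or the manipulation of bits within machine words. Their constants do not depend on λ, so they do not rely on tiny traces. For instance, Theorem 4 holds with $\lambda=1-1/m$, where all the traces used in its proof are bounded below by a constant.

The hard step sizes, the hard Latin squares and the trajectory of Theorem 5 are obtained by counting, and we do not exhibit them. Theorem 5 bounds the slowest step, not the amortized time. The fast algorithms for accumulating traces use (5), and we make no claim about their numerical stability.

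### 5·2 Conclusion

With freely chosen step sizes, the pattern density $K$ governs the updating time of a binary basis. It does so up to polylogarithmic factors for interpolating traces, and up to a polynomial for the standard traces when the VC dimension is bounded. With one step size, replacing traces can be slower than accumulating traces by a factor linear in the number of states.

Two questions remain open: the best exponent in Theorem 3 for replacing traces, and their amortized cost on the basis (6).

# Appendix

## A. The Outline of the Proofs

A *program* is a straight-line sequence of operations $+,-,\times,\div$ on variables, real constants and earlier results, in which no divisor is identically zero. A *phase* is a block of consecutive steps of TD(λ).

1. Lemma 1 orders the features, by the reweighting argument of [Welzl 88].
2. Lemma 2 turns a phase of any algorithm into a program.
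3. Lemma 3 counts what short programs can compute. It combines a parametrization in the style of [Schnorr 78] with the dimension argument of [Rónyai 01].
4. Lemma 4 bounds $K$ in terms of $R$. It uses the known link between standard monomials and shattered sets [Anstee 02].

## B. Lemmas and Their Proofs

**[Lemma 1]** The features can be ordered so that each $\varphi(y)$ is a union of $O(K\log^2N)$ intervals. Conversely, if some order needs at most $c$ intervals for each state, then $K\le2c$.

≪Proof≫ A state *separates* two features if it activates exactly one of them. Give every state weight 1. While $p\ge2$ features remain, choose the remaining pair that is separated by the smallest fraction $\varepsilon_p$ of the total weight. Join this pair by an edge, discard one of its features, and double the weights of the states that separate it.

Suppose $p\ge2K+2$, and put $b=\lfloor(p-2)/K\rfloor\ge p/(4K)$. Draw $b$ states independently, in proportion to their weights. They produce at most $Kb+1<p$ patterns, so some remaining pair is separated by none of them. The union bound gives $1\le p^2e^{-\varepsilon_pb}$, and thus $\varepsilon_p=O(K\log n/p)$. For smaller $p$ this bound is trivial.

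The final total weight is at most
$$|Y|\prod_p(1+\varepsilon_p)\le|Y|\,e^{O(K\log^2n)}.$$
A state that separates $j$ edges has weight $2^j$, so $j=O(K\log^2N)$. The edges form a spanning tree. In a depth-first order of this tree, that state separates at most $2j$ consecutive pairs, which proves the first claim.

For the converse, the intervals of the states in $U$ have at most $2c|U|$ boundaries. The pattern on $U$ is empty before the first boundary and changes only at boundaries. □

**[Lemma 2]** Fix a trajectory, a phase, and all inputs before the phase. For $x\in(0,1)^p$, prescribe each $\delta_t$ in the phase as a polynomial in $x$ computable in at most two operations. Prescribe each $\beta_t$ as a constant or a coordinate of $x$. Let $G(x)$ list some of the values reported in the phase.

If every program for $G$ has at least $S$ operations, then every algorithm spends at least $S/5$ in the phase for some inputs.

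≪Proof≫ Run the algorithm, and after its reports in step $t$ supply
$$r_t=\delta_t-\gamma V_{t-1}(y_{t+1})+V_{t-1}(y_t).$$
This realizes the prescribed TD errors with at most five extra operations per step. Every number stored before the phase is a constant.

If the cost of the phase is unbounded over $x$, there is nothing to prove. Otherwise the comparisons divide $(0,1)^p$ into finitely many semialgebraic sets, and one of them has an interior point. On that set the computation follows a single program.

The outputs of this program are rational functions that agree with the polynomial map $G$ on an open set, so they equal $G$. Since each step costs at least one, the length of the program is at most five times the cost of the phase. □

**[Lemma 3]** Let $p,p',q,g,Q,S$ be positive integers, each at most $B$, where $B\ge2$. Let $\ell_1,\dots,\ell_g$ be linear functionals on the polynomial maps $\mathbb R^p\to\mathbb R^{p'}$ of degree at most $q$, all vanishing on constant maps. Let $\Lambda_1,\dots,\Lambda_g$ be sets of at most $Q$ reals each.

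Then at most $B^{O(S+p')}$ vectors in $\Lambda_1\times\dots\times\Lambda_g$ have the form $(\ell_1(G),\dots,\ell_g(G))$ for such a map $G$ that has a program of at most $S$ operations.

≪Proof≫ Choose one program for each such vector and pad it to $S$ operations. Choose a point $x^0$ at which none of these finitely many programs divides by zero.

For a quantity $z$ in a program, regard $\tilde z=z-z(x^0)$ as a power series in $x-x^0$. It has no constant term, and it is zero if $z$ is a constant. If $z$ results from an operation on $u$ and $v$, there are reals $\theta,\theta',\theta''$ with

$$\tilde z=\theta\tilde u+\theta'\tilde v+\theta''\tilde u\tilde v\qquad\text{or}\qquad\tilde z=\theta\tilde u+\theta'\tilde v+\theta''\tilde z\tilde v. \tag{B.1}$$

The first form covers $+,-,\times$. The second covers $z=u/v$ and follows by expanding $zv=u$.

The *shape* of a program records the operands of each operation, which form of (B.1) applies, and which quantities are the outputs. All constants are recorded by one symbol. There are at most $2^S(S+p+1)^{2S+p'}$ shapes.

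Fix a shape, and treat the $3S$ coefficients in (B.1) as variables. We claim that each Taylor coefficient of order $j\ge1$ of the $i$-th result is a polynomial of degree at most $(2j-1)i$ in these variables. Use induction on $i$ and then on $j$, giving the inputs index 0. The linear terms of (B.1) have degree at most $(2j-1)(i-1)+1$. A product of coefficients of orders $j_1+j_2=j$ contributes degree at most
$$(2j_1-1)i+(2j_2-1)i+1\le(2j-1)i.$$
This proves the claim.

Each $\ell_i(G)$ is a fixed linear combination of the Taylor coefficients of $G$ of orders $1,\dots,q$. So every vector obtained with this shape is a value of one polynomial map $\Psi:\mathbb R^{3S}\to\mathbb R^g$ of degree at most $2qS$.

For each such vector $v$, Lagrange interpolation gives a polynomial $L_v$ of degree at most $gQ$ that equals 1 at $v$ and 0 on the rest of $\Lambda_1\times\dots\times\Lambda_g$. The polynomials $L_v\circ\Psi$ are linearly independent, as is seen by evaluating them at preimages of the vectors. They have $3S$ variables and degree at most $2gQqS$, so there are at most $(2gQqS+1)^{3S}$ of them. Multiplying by the number of shapes completes the proof. □

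**[Lemma 4]** If the VC dimension is at most $d$, where $d\ge2$, then $K\le1+(2R+1)^{d-1}$.

≪Proof≫ Fix $U$, and let $\mathcal P\subseteq\{0,1\}^U$ be the set of nonempty patterns on $U$. Order the monomials in the variables $(x_u)_{u\in U}$ by degree and then lexicographically. Call a monomial *standard* if, as a function on $\mathcal P$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $\mathcal P$, so there are $a(U)$ of them.

Every divisor of a standard monomial is standard, because a relation for the divisor could be multiplied by the remaining factor. Since $x_u^2=x_u$ on $\mathcal P$, each standard monomial has the form $x_A=\prod_{u\in A}x_u$.

Suppose that some $A'\subseteq A$ is not a pattern on $A$. Then
$$\prod_{u\in A'}x_u\prod_{u\in A\setminus A'}(1-x_u)$$
vanishes on $\mathcal P$. This expresses $x_A$ through its proper divisors, so $x_A$ is not standard. Hence $|A|\le d$ for every standard $x_A$.

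Form a graph on $U$ by joining $u$ and $v$ when $x_ux_v$ is standard. The edges inside any $U'\subseteq U$ give linearly independent indicator vectors of sets $\varphi(u)\cap\varphi(v)$. There are therefore at most $\rho(U')\le R|U'|$ of them. So we can delete the vertices one at a time, each having at most $2R$ remaining neighbors.

If $x_A$ is standard and $A\ne\emptyset$, then $A$ is a clique. It is determined by its first deleted vertex and at most $d-1$ of that vertex's remaining neighbors. Thus $a(U)\le1+|U|(2R+1)^{d-1}$. □

### B·1 The proof for Theorem 1

≪Proof≫ Use the tree of Sec. 3·1, with a postponed $3\times3$ matrix at each node. Applying a matrix to a node multiplies both its stored sum and its postponed matrix. Before descending from a node, apply its postponed matrix to its children and reset that matrix to the identity. On returning, recompute the node's sum.

Linear maps commute with sums. We can therefore apply a matrix to an interval of leaves, or sum over an interval, in time $O(\log n)$.

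Write the vector at a leaf as $(w,z,e)$. Each of the two reports is a sum over at most $c$ intervals. The update consists of three maps:

1. $(w,z,e)\mapsto(w,\lambda z,e)$ on all leaves;
2. $(w,z,e)\mapsto(w,\beta_tz+e,e)$ on $\varphi(y_t)$;
3. $(w,z,e)\mapsto(w+\delta_tz,z,e)$ on all leaves.

These implement (3) and (1). Lemma 1 supplies the order. □

### B·2 The proof for Theorem 2

≪Proof≫ Choose $U=\{u_1,\dots,u_s\}$ with $a(U)=Ks$. Then $s\le a(U)\le n$. Identify patterns with subsets of $\{1,\dots,s\}$, and let $F_P$ be the set of features with pattern $P$.

The trajectory cycles through $u_1,\dots,u_s$. A phase consists of three passes.

1. In the first pass, $\beta_t=\delta_t=0$. Afterwards a feature with pattern $P\ne\emptyset$ has trace $\lambda^{s-\max P}$, whatever the earlier history.
2. In the second pass, $\beta_t=x_i$ at $u_i$. All TD errors are 0 except the last, which is 1.
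3. In the third pass, $\beta_t=\delta_t=0$.

At the last step of the second pass, a feature in $F_P$ has trace $g_P(x)$. This is a multilinear polynomial in $(x_i)_{i\in P}$ that does not depend on the step sizes. Its coefficient of $x_P=\prod_{i\in P}x_i$ is $\lambda^{2s-\max P}\ne0$. The value reported for $u_j$ in the third pass is

$$G_j(x)=\text{const}+\sum_{P\ni j}\mu(F_P)\,g_P(x). \tag{B.2}$$

The polynomials $g_P$ are linearly independent modulo constants. Indeed, in a nontrivial combination, take an inclusion-maximal $P$ with a nonzero coefficient. The monomial $x_P$ occurs in no other term.

So for each nonempty pattern $P$ there is a linear functional $\ell_P$ with $\ell_P(G)=\mu(F_P)$. It vanishes on constants and is independent of the step sizes and of the phase.

As the step sizes range over $\{\alpha,2\alpha\}^F$, the vector $(\mu(F_P))_P$ takes at least $2^{a(U)}$ values. Its entries lie in $\{\alpha,2\alpha,\dots,2n\alpha\}$. If all these vectors were obtained from programs of at most $S\le n$ operations, Lemma 3 would give $2^{a(U)}\le n^{O(S+s)}$.

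Hence, for some step sizes, every program for (B.2) has a length $S$ with $S+s=\Omega(Ks/\log n)$, whatever the constant terms are. By Lemma 2, and because a phase costs at least $3s$, each phase can be made to cost $\Omega(Ks/\log n)$. Fixing the inputs of the phases one after another proves the amortized bound. □

### B·3 The proof for Theorem 3 and the Corollary

≪Proof≫ Write $\beta$ for the constant value of $\beta_t$. If steps $t+1$ and $t+2$ both visit $u$, then

$$D_{t+2}-\lambda(1+\beta)D_{t+1}+\lambda^2\beta D_t=(1-\lambda)\mathbf 1_{\varphi(u)}. \tag{B.3}$$

To see this, write the left side as $(D_{t+2}-\lambda\beta D_{t+1})-\lambda(D_{t+1}-\lambda\beta D_t)$. On $\varphi(u)$ both brackets equal 1. Elsewhere the first bracket is λ times the second.

Choose $U=\{u_1,\dots,u_s\}$ with $\rho(U)=Rs$, so that $s\le\rho(U)\le n$. The trajectory repeats the following phase of $4s$ steps.

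1. For each $i$, stay at $u_i$ for three steps, with TD errors $\lambda^2\beta x_i$, $-\lambda(1+\beta)x_i$ and $x_i$.
2. Visit each $u_j$ once, with TD error 0.

By (B.3), the value reported for $u_j$ in the second part is

$$G_j(x)=\text{const}+(1-\lambda)\sum_i\mu\big(\varphi(u_i)\cap\varphi(u_j)\big)\,x_i. \tag{B.4}$$

Choose $\rho(U)$ pairs whose intersections have linearly independent indicator vectors. Their masses $\mu(\varphi(u_i)\cap\varphi(u_j))$ are linear functionals of $G$, and they lie in $\{0,\alpha,\dots,2n\alpha\}$.

The indicator vectors remain independent when restricted to some set of $\rho(U)$ features. Varying only the step sizes of those features gives $2^{\rho(U)}$ different vectors of masses. Lemmas 3 and 2 now apply exactly as in Sec. B·2, and give amortized time $\Omega(R/\log n)$.

By Lemma 4, $K\le 2(3R)^{d-1}$. Thus $R\ge K^{1/(d-1)}/6$, which gives the second bound.

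In the Corollary, (1) implies (2) by this bound. Statements (2) and (3) are equivalent by Lemma 1, and (3) implies (1) by Theorem 1. □

### B·4 The proof for Theorem 4

≪Proof≫ *Accumulating traces.* Two states share $m$ features if they are equal. They share none if they are distinct states of the same type (row, column or symbol), and one if their types differ.

For TD(0), keep the sum of the TD errors at each state, and the total for each type. Then $V(y)/\alpha$ is $m$ times the sum at $y$, plus the totals of the other two types. This takes time $O(1)$, and by (5) so do accumulating traces.

*Replacing traces, upper bound.* For each state keep $V(y)$, the sum $z(y)=\sum_{f\in\varphi(y)}D(f)$, and the tabular replacing trace $e(y)$. The trace of a cell is the largest value of $e$ among its three states.

In step $t$, multiply all $z$ and $e$ by λ. For each of the $m$ active cells, add one minus its decayed trace to $z$ at its three states. Then set $e(y_t)=1$, and add $\alpha\delta_tz(y)$ to every $V(y)$. This takes time $O(m)$.

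*Replacing traces, lower bound.* A phase visits rows $1,\dots,m$, then columns $1,\dots,m$, then symbols $1,\dots,m$. Let $E_0$ be the trace vector at the visit to row $m$, and let $E_j$ be the trace vector at the visit to column $j$.

Use the TD error $x_j-\lambda x_{j+1}$ at the step with trace $E_j$, for $0\le j\le m$, where $x_0=x_{m+1}=0$. Use TD error 0 at all other steps. The total change of the weights is

$$\alpha\sum_{j=1}^m x_j\,(E_j-\lambda E_{j-1}). \tag{B.5}$$

We have $E_0(i,j)=\lambda^{m-i}$. So $E_j-\lambda E_{j-1}$ vanishes outside column $j$, and equals $1-\lambda^{m+j-i}$ at the cell $(i,j)$. Let $i(j,\sigma)$ be the row in which column $j$ contains the symbol $\sigma$. The value reported for $\sigma$ is

$$G_\sigma(x)=\text{const}+\alpha\sum_{j=1}^m\big(1-\lambda^{m+j-i(j,\sigma)}\big)x_j. \tag{B.6}$$

The $m^2$ coefficients lie in a fixed set of $2m-1$ numbers. They are the same in every phase, and since $0<\lambda<1$ they determine the Latin square.

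By Lemma 3, at most $m^{O(S+m)}$ squares have a program of $S\le m^2$ operations for (B.6), with any constant terms. For $S=\lceil c_0m^2\rceil$, with a small absolute constant $c_0$ and large $m$, this number is at most $m^{m^2/2}$.

There are at least $(m!)^{2m}/m^{m^2}\ge(m/e^2)^{m^2}$ Latin squares of order $m$ [van Lint 01, Chapter 17]. So for all but a fraction $o(1)$ of them, Lemma 2 makes each phase of $3m$ steps cost $\Omega(m^2)$. □

### B·5 The proof for Theorem 5

≪Proof≫ *Upper bounds.* Pad the array of features to a square whose side is a power of two and is $O(M)$. The indicator of an interval has $O(\log M)$ nonzero coefficients in the orthonormal Haar basis. Hence $\mathbf 1_{\varphi(y)}$ has $O(\log^2M)$ nonzero coefficients in the product Haar basis.

With one step size, TD(0) only adds multiples of these indicators to $w$ and takes inner products with them. Storing $w$ in the product Haar basis gives time $O(\log^2M)$, and (5) extends this to accumulating traces.

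For replacing traces, run the algorithm of Sec. B·1 on a quadtree. The boundary of $\varphi(y)$ cuts $O(m/2^j+1)$ quadtree squares of side $2^j$. A step therefore visits $O(m+\log M)$ nodes.

*Lower bound.* Let $W=\{1,\dots,m\}^2$. First visit the states of $W$ in decreasing lexicographic order, staying at $p$ for $n_p\in\{1,\dots,m\}$ steps. By (6), a state $y\in W$ activates a feature $p\in W$ exactly when $y\ge p$ in both coordinates. The last such state to be visited is $p$ itself. The trace vector $E_0$ at the last of these steps therefore satisfies

$$E_0(p)=\lambda^{b(p)},\qquad b(p)=\sum_{p'\in W,\ p'<_{\rm lex}\,p}n_{p'}\le m^3\qquad(p\in W).$$

The numbers $b(p)$ determine all but one of the $n_p$. So the array $b$ can take $m^{m^2-1}$ different values.

The phase begins with the step whose trace is $E_0$. It then visits $(1,m),\dots,(m,m)$, with traces $E_1,\dots,E_m$, and finally $(m,1),\dots,(m,m)$. Choose the TD errors as in Sec. B·4, so that the weights change by (B.5).

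The vector $E_j-\lambda E_{j-1}$ is supported on $\varphi((j,m))$, and
$$\varphi((j,m))\cap\varphi((m,i))=\{1,\dots,j\}\times\{1,\dots,i\}.$$
On this set the vector equals $1-\lambda$ when $p_1<j$, and $1-\lambda^{j+b(p)}$ when $p_1=j$.

Let $H(i,j)$ be the coefficient of $x_j$ in the value reported for $(m,i)$ during the last $m$ steps, and put $H(0,j)=0$. Then

$$H(i,j)-H(i-1,j)=\alpha\big[(j-1)(1-\lambda)+1-\lambda^{j+b(j,i)}\big]. \tag{B.7}$$

These $m^2$ linear functionals each take at most $m^3+1$ values, and together they determine $b$. By Lemma 3, for some choice of the $n_p$, every program for the reported values has a length $S$ with $S+m=\Omega(m^2)$.

By Lemma 2, the $2m+1$ steps of the phase can be made to cost $\Omega(m^2)$. One of them therefore costs $\Omega(m)=\Omega(\sqrt k)$. □
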